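# Population Linear Spectral Statistics beyond the Marchenko–Pastur Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data $Y=BX$, where $X$ has independent entries and $\frac dn\to c$, Marchenko–Pastur inversion estimates $\frac1d\operatorname{tr}g(BB^\top)$ with error $\mathcal O(n^{\varepsilon-1})$ if $g$ is holomorphic on a set that grows with $c$. It is shown that no estimator passes the boundary set by the Marchenko–Pastur equation at this rate when the entries are Gaussian. For every other distribution with finite moments the boundary can be passed, once the fixed ratio $c$ is small enough. If $J$ is the Fisher information of the entries, a computationally inefficient estimator attains the rate $\frac1n$ with $c$ replaced by $\big(\frac2{1+J}+o(1)\big)c$, where $o(1)$ refers to $c\to0$. A minimax lower bound shows that this factor is optimal for smooth, symmetric, sub-Gaussian densities. The results concern real data, functions holomorphic near the spectral interval, and arbitrary population spectra bounded away from zero and infinity.

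## 1 Introduction

Suppose $n$ independent copies of a vector $Y\in\mathbb R^d$ with covariance matrix $\Sigma$ are observed, where $\frac dn\to c>0$. Deitmar (2025) proved that population linear spectral statistics

$$L_n(g)=\frac1d\operatorname{tr}g(\Sigma)$$

can be estimated with error $\mathcal O(n^{\varepsilon-1})$ by inverting the Marchenko–Pastur equation along a contour. The contour must run inside a domain $\mathbb D_{H,c}(\infty)$, and $g$ must be holomorphic on the region it encloses. Subsection 1.4 of that paper explains why the equation gives no direct access to points outside this domain. Whether another method could reach them is left open.

The domain does not depend on the distribution of the entries, but the answer does. For Gaussian entries, every estimator loses a power of $n$ beyond its boundary. For all other distributions with finite moments, and all sufficiently small $c$, the rate $\frac1n$ is attainable on a strictly larger domain. To first order in $c$, and under a regularity condition, the best possible domain is

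$$\mathbb D_{H,\,2c/(1+J)}(\infty),$$

where $J\ge1$ is the Fisher information of one entry.

The proof rests on a different reading of the domain. The variance of an unbiased polynomial estimator is governed by the spectrum of a non-Hermitian Gaussian perturbation of $\Sigma$. For estimators built from $YY^\top$, this spectrum avoids $\mathbb D_{H,c}(\infty)$. Non-Gaussian entries provide a second estimating equation for $\Sigma$, and combining the two makes the perturbation smaller.

### 1.1 Model and notation

The observations are independent copies of $Y=BX$. The matrix $B\in\mathbb R^{d\times d}$ is unknown, and the coordinates $X_i$ are independent with distribution $\mu$. Write $\Sigma=BB^\top$ and $c_n=\frac dn$, and let $H_B$ be the spectral distribution of $\Sigma$.

Fix a compact interval $I\subset(0,\infty)$. For a probability measure $H$ on $I$ and $r>0$, let $\mathcal B_n(H,r)$ consist of all $B$ for which $H_B$ is supported in $I$ and lies within Wasserstein-1 distance $r$ of $H$. The local minimax risk is

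$$\mathcal R_n(g,r)=\inf_{\hat L}\sup_{B\in\mathcal B_n(H,r)}\big(\mathbb E_B|\hat L-L_n(g)|^2\big)^{1/2}.$$

Projecting $\hat L$ onto the disc of radius $\max_I|g|$ does not increase its error. Hence a uniform error bound $n^{\varepsilon-1}$ that holds with probability $1-\mathcal O(n^{-2})$ implies $\mathcal R_n=\mathcal O(n^{\varepsilon-1})$.

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms. The diagonal and off-diagonal parts of a matrix are $\operatorname{diag}$ and $\operatorname{off}$. Scalar functions act on vectors coordinatewise, and $\circ$ is the entrywise product. The absolute row and column sums of $F_1\circ F_2$ are at most $\|F_1\|\|F_2\|$, and therefore so are its operator norms on $\ell^2$ and $\ell^\infty$.

A *circular Gaussian* vector is a complex-linear image of a standard complex normal vector. An event has *overwhelming probability* if it fails with probability $\mathcal O(e^{-n^\kappa})$ for some $\kappa>0$.

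### 1.2 The Marchenko–Pastur domain and the Fisher information

For $w\notin I$ and $t>0$, set

$$Q_H(w)=\int\frac{\lambda^2}{|\lambda-w|^2}\,dH(\lambda),\qquad K_{H,t}=I\cup\{w\notin I:\ tQ_H(w)\ge1\}.$$

By the characterization in Deitmar (2025), $\mathbb D_{H,t}(\infty)=\mathbb C^+\setminus K_{H,t}$.

The function $Q_H$ decreases in $|\operatorname{Im}w|$, and on the real line it decreases with the distance from $I$. Its gradient does not vanish off $I$. Thus $K_{H,t}$ is compact, its real section is an interval, and its vertical sections are intervals symmetric about the real axis. In particular its complement is connected.

**Definition 1.1 (Reach of a function).** For $g$ holomorphic near $I$, let $t_H(g)\in(0,\infty]$ be the supremum of all $t$ such that $g$ continues holomorphically to a neighborhood of $K_{H,t}$.

The population Stieltjes transform at $z\in\mathbb C^+$ is $L_n(g_z)$ for $g_z(\lambda)=\frac1{\lambda-z}$, and $t_H(g_z)=1/Q_H(z)$. So $z\in\mathbb D_{H,c}(\infty)$ means $t_H(g_z)>c$.

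**Definition 1.2 (Fisher information).** For $\mu$ with mean zero, variance one and finite moments, let

$$J=\sup_{f\text{ real polynomial}}\frac{(\int f'\,d\mu)^2}{\int f^2\,d\mu}\in[1,\infty],\qquad\theta(\mu)=\frac2{1+J},$$

with the conventions $\frac00=0$ and $\frac x0=\infty$ for $x>0$.

If $\mu$ has an exponential moment and an absolutely continuous density $p$ with $p'/p\in L^2(\mu)$, then $J=\int(p')^2/p$. This follows from integration by parts and the density of polynomials in $L^2(\mu)$. Subsection 3.1 shows that $J=1$ only for the normal distribution.

### 1.3 Overview of the literature

#### 1.3.1 Eigen-inference

El Karoui (2008), Bai, Chen and Yao (2010), Ledoit and Wolf (2015) and Deitmar (2025) use only the sample eigenvalues. Kong and Valiant (2017) estimate $\operatorname{tr}\Sigma^k$ without bias from inner products of distinct observations. None of these methods exploits non-Gaussianity. For Gaussian data, the information carried by weak spikes was studied by Onatski, Moreira and Hallin (2013), and for general $H$ by Dobriban (2017).

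#### 1.3.2 Non-Gaussian noise and independent components

Perry, Wein, Bandeira and Moitra (2018) proved that Fisher information determines a detection threshold in spiked Wigner models, with Gaussian noise the hardest case. The closest result for covariance models is that of Jung, Chung and Lee (2021), who lower the threshold for one spike by transforming the entries. In both papers the background is white and the coordinates in which the noise is independent are known. Here these coordinates are unknown, the spectrum is arbitrary, and the bias must be removed up to order $\frac1n$.

The model $Y=BX$ is that of independent component analysis. In fixed dimension, a pair of opposite off-diagonal entries has information matrix $\big(\begin{smallmatrix}J&1\\1&J\end{smallmatrix}\big)$, so their sum has efficient variance $\frac2{1+J}$ (see Amari and Cardoso, 1997; Chen and Bickel, 2006). This is the origin of $\theta(\mu)$. Identity (3.2) below is of the kind that underlies FastICA (Hyvärinen, 1999). The first stage of the pilot estimator adapts the robust moment method of Auddy and Yuan (2023).

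#### 1.3.3 Functional estimation

Unbiased estimation of Taylor polynomials is used, for example, by Koltchinskii and Li (2023). Sets like $K_{H,t}$ describe the spectra of deformed non-Hermitian matrices (Bordenave and Capitaine, 2016). The lower bound uses a constrained risk argument in the style of Cai and Low (2011). Its priors are obtained by duality and complex analysis, as in Polyanskiy and Wu (2019).

### 1.4 Limitations of the results

For non-Gaussian data, the upper bound requires $c$ to lie below a constant that is not made explicit, and the two bounds meet only as $c\to0$. The exact boundary at a fixed $c$ is not determined. The exponent in the lower bound is not optimized.

The pilot estimator uses an exhaustive search. Auddy and Yuan (2023) give evidence that independent components cannot be found in polynomial time when $n\ll d^2$. The upper bound should therefore be read as a statement about the information in the data.

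### 1.5 Organization of the paper

Section 2 states the results. Section 3 constructs the estimator and Section 4 bounds its risk. Section 5 proves the lower bound. The auxiliary lemmas are proved in the appendix.

## 2 Main results

**Assumption 2.1 (Main assumptions).**

- **(A1)** The ratio $c_n$ converges to $c\in(0,\infty)$.
- **(A2)** The measure $H$ is supported in the interior of $I$, and $g$ is holomorphic near $I$.
- **(A3)** The distribution $\mu$ has mean zero, variance one and finite moments of all orders.
- **(A4)** The distribution $\mu$ is sub-Gaussian with density $e^{-\phi}$, where $\phi\in C^5$ is even and its derivatives of orders two to five are bounded.

**Remark 2.2 (Discussion of assumptions).** Condition (A4) is needed only for the lower bound. It holds for the normal distribution and for symmetric mixtures of two normal distributions with a common variance. The upper bound also covers skewed and discrete distributions.

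### 2.1 Estimation outside the Marchenko–Pastur domain

**Theorem 2.3 (Rate $\frac1n$ with a reduced aspect ratio).** Suppose (A1)–(A3) hold and $\mu$ is not normal. For every $\theta>\theta(\mu)$ there are $c_0,\eta>0$ and $q\in\mathbb N$, depending only on $(\mu,\theta,I)$, with the following property. If

$$c<c_0\qquad\text{and}\qquad t_H(g)>\theta c,$$

then there are $r,C'>0$ and estimators $\hat L_n$ such that, for all $n$,

$$\sup_{B\in\mathcal B_n(H,r)}\mathbb E_B|\hat L_n-L_n(g)|^2\le\frac{C'}{n^2}.$$

The same estimators satisfy the same bound if the $X_i$ have unknown, possibly different, standardized distributions whose first $4q$ moments are within $\eta^2$ of those of $\mu$.

### 2.2 A matching lower bound

**Theorem 2.4 (Loss of a power of $n$).** Suppose (A1)–(A4) hold. For every $\theta\in(0,\theta(\mu))$ there is a $t_0=t_0(\mu,\theta)>0$ with the following property. If

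$$t_H(g)<\min(\theta c,t_0),\tag{2.1}$$

then there is a $\kappa>0$ such that, for every $r>0$,

$$\mathcal R_n(g,r)\ge n^{\kappa-1}$$

for infinitely many $n$. For $g=g_z$ this holds for all large $n$. If $\mu$ is normal, (2.1) may be replaced by $t_H(g)<c$.

**Corollary 2.5 (The optimal domain).** Suppose (A1)–(A3) hold.

- a) If $\mu$ is normal, then for every $c$ and every $z\in\mathbb C^+$ with $cQ_H(z)>1$, the risk $\mathcal R_n(g_z,r)$ exceeds $\frac1n$ by a power of $n$.
- b) If $\mu$ is not normal and $c$ is small enough, there is a non-empty open set of $z\in\mathbb C^+$ with $cQ_H(z)>1$ at which $\mathcal R_n(g_z,r)=\mathcal O(\frac1n)$ for some $r>0$.
- c) Let $\mu$ be non-normal and satisfy (A4), and let $\delta\in(0,1)$. For $c$ below a constant depending only on $(\mu,\delta,I)$, the conclusion of Theorem 2.3 holds if $t_H(g)>(1+\delta)\frac{2c}{1+J}$. That of Theorem 2.4 holds if $t_H(g)<(1-\delta)\frac{2c}{1+J}$.

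*Proof.* Parts (a) and (c) are immediate. For (b), take $\theta\in(\theta(\mu),1)$. On $\mathbb C^+$ the function $Q_H$ is continuous and vanishes at infinity. It is unbounded, since some interval of length $y$ has $H$-mass of order at least $y$. Hence $\{z\in\mathbb C^+:\theta c<1/Q_H(z)<c\}$ is open and non-empty. ∎

**Example 2.6 (Nearly white spectra).** For $H=\delta_1$, the Marchenko–Pastur domain is given by $|z-1|>\sqrt c$. As $c\to0$, the optimal radius under (A4) is asymptotic to $\sqrt{2c/(1+J)}$. Laplace entries have $J=2$, so Theorem 2.3 reaches the radius $(1+o(1))\sqrt{2c/3}$. Uniform and Rademacher entries have $J=\infty$, and it reaches a radius $o(\sqrt c)$.

## 3 Construction of the estimator

In Sections 3 and 4, constants $C$ and those implicit in $\mathcal O(\eta)$ depend only on $(\mu,\theta,I)$. Constants $C'$ and the terms $o(1)$ may also depend on $(c,H,g)$, but are uniform in $B$ and in the entry distributions. The number $\eta$ is chosen small first, and $c_0$ afterwards.

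### 3.1 A polynomial violating Stein's identity

Every polynomial has the form $\beta_0+\beta_1x+u$ with $\int u\,d\mu=\int xu\,d\mu=0$. Maximizing over $\beta_0,\beta_1$ gives

$$J-1=\sup_u\frac{(\int u'\,d\mu)^2}{\int u^2\,d\mu}.$$

If this vanishes, then $\int f'\,d\mu=\int xf\,d\mu$ for all polynomials. In that case $\mu$ has the normal moments and is normal.

Otherwise, choose $u$ with $\int u'\,d\mu=1$ and with $s^2=\int u^2\,d\mu$ so close to $\frac1{J-1}$ that $\theta_1=\frac{2s^2}{1+2s^2}<\theta$. Put $v=x-u$, $q=\deg v\ge2$ and $\alpha=-\frac1{1+2s^2}$. Then

$$\int v\,d\mu=\int v'\,d\mu=0,\qquad\int xv\,d\mu=1,\qquad(1+\alpha)^2+2\alpha^2s^2=\theta_1.\tag{3.1}$$

Let $\kappa_j$ denote cumulants. For a polynomial $f$ and a real variable $\zeta$ one has $\mathbb E[\zeta f(\zeta)]=\sum_j\frac{\kappa_{j+1}(\zeta)}{j!}\mathbb Ef^{(j)}(\zeta)$. Suppose $Z=FX'$, where $X'$ has independent centered coordinates, and put $D_j=\operatorname{diag}(\mathbb Ev^{(j)}(Z_i))$. Applying the formula to each coordinate gives

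$$\mathbb E[Zv(Z)^\top]=\mathbb E[ZZ^\top]D_1+FN^\top,\qquad N=\sum_{j=2}^q\frac1{j!}D_jF^{\circ j}\operatorname{diag}\big(\kappa_{j+1}(X'_l)\big).\tag{3.2}$$

In dimension one, (3.1) turns this into

$$\sum_{j=2}^q\frac{\kappa_{j+1}(\mu)}{j!}\int v^{(j)}\,d\mu=1.\tag{3.3}$$

### 3.2 The pilot estimator

**Lemma 3.1 (Approximate unmixing).** Let $\eta$ be small and $n_1\ge C(\eta)d$. From $3n_1$ observations one can construct a matrix $A$ and a vector $b$ such that the following holds with probability at least $1-Ce^{-d}$. After a signed permutation of the coordinates of $X$, absorbed into $B$, the matrix $M=AB$ and the vector $Z=AY=MX$ satisfy

$$\|M-\mathrm{Id}\|\le C\eta,\qquad|\mathbb Ev(Z)-b|\le\eta,$$

and the first $2q$ moments of each $X_i$ are within $C\eta$ of those of $\mu$. Expectations here refer to a new observation.

Fix $\delta\in(0,\frac12)$ with

$$(1+\delta)^2(\theta_1+\delta)\le(1-2\delta)\theta,\tag{3.4}$$

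and take $n_1=\lfloor\delta n/10\rfloor$. The lemma applies if $c_0$ is small. The number $n'$ of remaining observations satisfies $d/n'\le(1+\delta)c$ for large $n$. All further arguments are conditional on a successful pilot.

### 3.3 A holomorphic formula for the covariance matrix

Each remaining observation is mapped to

$$\xi=\big(ZZ^\top,\ Z(v(Z)-b)^\top,\ (Z_i^j)_{i\le d,\,j\le q+1}\big).$$

Complex triples of this shape are written $\Theta=(S,U,\mathbf m)$ and normed by $\|\Theta\|=\max(\|S\|,\|U\|,\|\mathbf m\|_\infty)$. Let $\Theta_*=\mathbb E\xi$. Let $\Theta_0=(\mathrm{Id},\mathrm{Id},\mathbf m_0)$, where $\mathbf m_0$ lists the moments of $\mu$. By (3.2) and (3.3), $\|\Theta_*-\Theta_0\|\le C\eta$.

The matrices $D_j$ and the vectors $k_j=(\kappa_j(Z_i))_{i\le d}$ are fixed polynomials in the marginal moments. They are therefore defined for every $\mathbf m$. For matrices $E$ with zero diagonal, set

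$$N(E,\mathbf m)=\sum_{j=2}^q\frac1{j!}D_j(\mathbf m)(\mathrm{Id}+E^{\circ j})\operatorname{diag}\Big((\mathrm{Id}+E^{\circ(j+1)})^{-1}k_{j+1}(\mathbf m)\Big),$$

$$\mathcal T(E,\Theta)=\operatorname{off}\big[(U-SD_1(\mathbf m))\,N(E,\mathbf m)^{-\top}\big].$$

By (3.3), $N(0,\mathbf m_0)=\mathrm{Id}$. The bounds on entrywise products show that $\mathcal T$ is holomorphic and bounded on a ball around $(0,\Theta_0)$, with radius and bound independent of $d$. Both $\mathcal T$ and $\partial_E\mathcal T$ vanish at the center, since $E$ enters only through powers of order at least two.

By Cauchy's estimates, there is a $\rho>0$ independent of $d$ such that, for $\|\Theta-\Theta_0\|<\rho$, the map $\mathcal T(\cdot,\Theta)$ is a $\frac12$-contraction of a fixed small ball. Its fixed point $E(\Theta)$ is holomorphic. After decreasing $\rho$, the following maps are holomorphic and bounded:

$$F=\mathrm{Id}+E(\Theta),\qquad\Gamma(\Theta)=F\big[\operatorname{diag}(F^\top S^{-1}F)\big]^{-1/2},\qquad\Psi(\Theta)=(1-\alpha)S+\alpha\,\Gamma\Gamma^\top.$$

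Write $M=F_*\Delta$ with $\Delta=\operatorname{diag}M$ and $F_*=\mathrm{Id}+E_*$, and apply (3.2) with $X'=\Delta X$. Additivity of cumulants identifies the matrix $N$ there with $N_*=N(E_*,\mathbf m_*)$. Hence $E_*$ is the fixed point at $\Theta_*$. Since $S_*=F_*\Delta^2F_*^\top$, it follows that

$$\Gamma(\Theta_*)=M,\qquad A^{-1}\Psi(\Theta_*)A^{-\top}=\Sigma.\tag{3.5}$$

The map $\Psi$ is also Lipschitz in Euclidean norms:

$$\|\Psi(\Theta)-\Psi(\Theta')\|_F\le C|\Theta-\Theta'|.\tag{3.6}$$

Indeed, the products, inverses and diagonal operations above have this property on the sets in question. For $j\ge2$ and any increment $\dot E$,

$$\|E^{\circ(j-1)}\circ\dot E\|_F\le\|E\|^{j-1}\|\dot E\|_F,\qquad|(E^{\circ(j-1)}\circ\dot E)x|\le\|E\|^{j-1}\|\dot E\|_F\|x\|_\infty.$$

So the derivative of $\mathcal T$ has Frobenius norm at most $C\|E\|\|\dot E\|_F+C|\dot\Theta|$. For small $\rho$, differentiating the fixed-point equation gives $\|\dot E\|_F\le C|\dot\Theta|$, and (3.6) follows.

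### 3.4 The estimator

Let $K^\varepsilon$ be the closed $\varepsilon$-neighborhood of $K_{H,\theta c}$. Its complement is connected. Choose $\varepsilon$ so that $g$ is holomorphic near $K^{2\varepsilon}$, and put $\ell=\lceil\log^2n\rceil$. The Bernstein–Walsh theorem gives polynomials $p_\ell$ of degree at most $\ell$ with $|g-p_\ell|\le C'e^{-\ell/C'}$ on $K^{2\varepsilon}$.

Let $\Psi_\ell$ be the Taylor polynomial of $\Psi$ of degree $\ell$ at $\Theta_0$. On $\|\Theta-\Theta_0\|\le\rho/4$, both $\Psi_\ell-\Psi$ and its derivative are $\mathcal O(2^{-\ell})$. Thus $\Psi_\ell$ also satisfies (3.6) there. Define

$$\Sigma_\ell(\Theta)=A^{-1}\Psi_\ell(\Theta)A^{-\top},\qquad P(\Theta)=\frac1d\operatorname{tr}p_\ell\big(\Sigma_\ell(\Theta)\big).$$

Write $P(\Theta)=\sum_{k\le\ell^2}P_k[\Theta,\dots,\Theta]$ with symmetric $k$-linear forms $P_k$. With the falling factorial $(n')_k$, set

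$$\hat P=\sum_{k\le\ell^2}\frac1{(n')_k}\sum_{i_1,\dots,i_k\text{ distinct}}P_k[\xi^{(i_1)},\dots,\xi^{(i_k)}].\tag{3.7}$$

The estimator $\hat L_n$ is the projection of $\hat P$ onto the disc of radius $\max_I|g|$. It is set to zero if any step is undefined.

## 4 Proof of Theorem 2.3

Three auxiliary lemmas are needed. The first replaces the variance of $\hat P$ by a Gaussian one.

**Lemma 4.1 (Variance of the unbiased estimator).** Let $G$ be circular Gaussian with covariance matrix $\frac1{n'}\operatorname{Cov}(\xi)$. For every polynomial $P$ of degree $L\le n'$, the estimator (3.7) has mean $P(\Theta_*)$ and satisfies

$$\operatorname{Var}\hat P\le\frac{(n')^L}{(n')_L}\operatorname{Var}P(\Theta_*+G).$$

**Lemma 4.2 (Covariance bounds).** Let $X$ have independent standardized coordinates with bounded moments of order $4q$, and let $Z=MX$ with $\|M\|\le2$.

- a) For a fixed polynomial $f$ of degree at most $2q$, one has $\|\operatorname{Cov}f(Z)\|\le C$ and $\|\operatorname{Cov}(f(Z)-f(X))\|\le C\|M-\mathrm{Id}\|^2$.
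- b) If $|\mathbb Ev(Z)-b|\le1$ and $\mathbf w=(Z,v(Z)-b)$, then $\operatorname{Var}(\mathbf w^\top D\mathbf w)\le C\|D\|_F^2$ for all complex matrices $D$.

**Lemma 4.3 (Invertibility).** Let $\mathbf G$ be a circular Gaussian matrix of size $2d$ whose entries have a covariance matrix of norm at most $C_1/d$. Suppose some $\mathbf D$ satisfies

$$C_1^{-1}\mathrm{Id}\le\mathbf D\le C_1\mathrm{Id},\qquad\mathbb E[\mathbf G\mathbf D\mathbf G^*]\le(1-\delta)\mathbf D.$$

Then $\|(\mathrm{Id}-\mathbf G)^{-1}\|\le C_2(C_1,\delta)$ with overwhelming probability.

Let $G=(G_S,G_U,G_{\mathbf m})$ be as in Lemma 4.1. From now on $D_1=D_1(\mathbf m_*)$.

**i)** *The size of the noise.* Lemma 4.2 gives $\|\operatorname{Cov}G\|\le C/n$. A net argument yields

$$\mathbb P\big(\|G\|>C\sqrt c+x\big)\le Ce^{-nx^2/C}.\tag{4.1}$$

In particular, $\|\Theta_*+G-\Theta_0\|\le\rho/4$ with overwhelming probability. Define

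$$G_F=(G_U-G_SD_1)N_*^{-\top},\qquad G_2=M^{-1}G_F\Delta,$$

$$G_1=(1-\alpha)M^{-1}G_SM^{-\top}+\alpha(G_2+G_2^\top).$$

Put $V=\Delta N_*^{-1}(v(Z)-b-D_1Z)-X$. The linear map that sends $G$ to $G_1$ sends $\xi$ to

$$\xi_1=Xy^\top+\alpha VX^\top,\qquad y=(1+\alpha)X+\alpha V.$$

Identity (3.2) gives $\mathbb E[XV^\top]=0$. The matrices $\Delta-\mathrm{Id}$, $N_*-\mathrm{Id}$ and $D_1$ are $\mathcal O(\eta)$. By Lemma 4.2(a), the vector $V$ therefore differs from $v(X)-\mathbb Ev(X)-X$ by a vector whose second-moment matrix is $\mathcal O(\eta^2)$. Hence $\|\mathbb E[VV^\top]\|\le s^2+C\eta$.

For $D\ge0$ and a complex unit vector $x$,

$$x^*\xi_1D\xi_1^\top x=|x^*X|^2\,y^\top Dy+\alpha^2|x^*V|^2\,X^\top DX+2\alpha\operatorname{Re}\big[(x^*X)(V^\top x)\,y^\top DX\big].$$

Each summand is a product of two quadratic forms in $\mathbf w$. By Lemma 4.2(b), their variances are at most $C$ and $Cd\|D\|^2$. The expectations thus factorize up to an error $C\sqrt d\|D\|$, and the factorized last term is zero. With (3.1) this gives

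$$\mathbb E[G_1DG_1^*]\le\frac1{n'}\Big((\theta_1+C\eta)\operatorname{tr}D+C\sqrt d\,\|D\|\Big)\mathrm{Id}.\tag{4.2}$$

**ii)** *The perturbed covariance matrix.* This step shows that, with overwhelming probability and in spectral norm,

$$\Sigma_\ell(\Theta_*+G)=B\big(\mathrm{Id}+G_1+\alpha G_2G_2^\top\big)B^\top+o(1).\tag{4.3}$$

Let $W=\operatorname{off}G_F$. With overwhelming probability, all entries of $G_F$ and $G_{\mathbf m}$ are at most $n^{-1/4}$ in modulus. For $j\ge3$, every term of $(E_*+W)^{\circ j}-E_*^{\circ j}$ contains one factor $W$ and at least two further factors. Its absolute row and column sums are therefore $o(1)$.

For $j=2$, note that a deterministic matrix $F$ gives a Gaussian matrix $\mathbf Y=F\circ W$ with $\|\mathbb E\mathbf Y\mathbf Y^*\|,\|\mathbb E\mathbf Y^*\mathbf Y\|\le C\|F\|^2/n$. The noncommutative Khintchine inequality with $p=\sqrt n$ yields

$$\big(\mathbb E\|F\circ W\|^p\big)^{1/p}\le Cn^{-1/4}\|F\|.$$

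Let $W'$ be an independent copy of $W$. By circularity, $W\circ W$ is the conditional expectation of $(W+W')\circ(W-W')$ given $W$. These two factors are independent and distributed as $\sqrt2W$. Jensen's inequality and (4.1) give $(\mathbb E\|W\circ W\|^p)^{1/p}\le Cn^{-1/4}$. By Markov's inequality, $2E_*\circ W+W\circ W=o(1)$ with overwhelming probability.

It follows that $N(E_*+W,\mathbf m_*+G_{\mathbf m})=N_*+o(1)$, and so

$$\mathcal T(E_*+W,\Theta_*+G)=E_*+W+o(1).$$

For small $\eta$ and $c_0$, the point $E_*+W$ lies in the ball on which $\mathcal T$ contracts. Hence $\mathrm{Id}+E(\Theta_*+G)=F_*+G_F+o(1)$.

It remains to control the normalization in $\Gamma$. Each diagonal entry of

$$(F_*+G_F)^\top(S_*+G_S)^{-1}(F_*+G_F)$$

is holomorphic, bounded and Lipschitz on $\{\|G\|\le\frac14\}$. The law of $G$ is invariant under multiplication by $e^{ix}$. By the mean value property, the conditional mean of the entry on this ball is its value $\Delta_{ii}^{-2}$ at zero. Gaussian concentration, applied to a bounded Lipschitz extension, shows that all these entries are $\Delta_{ii}^{-2}+o(1)$ with overwhelming probability.

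Thus $\Gamma(\Theta_*+G)=M(\mathrm{Id}+G_2)+o(1)$. Since $A^{-1}=BM^{-1}$, this proves (4.3).

**iii)** *Bounding the resolvent.* The claim is that, with overwhelming probability,

$$\sup_{w\notin K^\varepsilon}\big\|(\Sigma_\ell(\Theta_*+G)-w)^{-1}\big\|\le C'.\tag{4.4}$$

Large $|w|$ are covered by the bound on $\Psi$. The smallest singular value is 1-Lipschitz in $w$. By a finite net, it suffices to treat one $w$ from a bounded set, with uniform constants.

Choose $r$ so small that $\theta cQ_{H_B}(w)\le1$ for all such $w$ and all $B\in\mathcal B_n(H,r)$. Put $T=B^\top B$ and $R=(T-w)^{-1}T$. Conjugating the main term of (4.3) by $B^\top$ and subtracting $w$ gives

$$(T-w)\big(\mathrm{Id}+RG_1+\alpha RG_2G_2^\top\big).$$

The second factor is a Schur complement of $\mathrm{Id}-\mathbf G$, where

$$\mathbf G=\begin{pmatrix}-RG_1&-\alpha RG_2\\G_2^\top&0\end{pmatrix}.$$

Let $\mathbf D$ be block diagonal with blocks $RR^*$ and $C_0\mathrm{Id}$. Note that $\operatorname{tr}RR^*=dQ_{H_B}(w)\le\frac d{\theta c}$. Use (4.2) for $G_1$, the covariance bound for $G_2$, and Young's inequality. For $x=(x_1,x_2)$ this gives

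$$x^*\mathbb E[\mathbf G\mathbf D\mathbf G^*]x\le\Big(\frac{(1+\delta)^2(\theta_1+C\eta)}\theta+CC_0c+o(1)\Big)|R^*x_1|^2+\frac{C(1+\delta^{-1})}\theta|x_2|^2.$$

Choose $C_0$ as twice the last coefficient. Take $\eta$ with $C\eta\le\delta$ and $c_0$ with $CC_0c_0\le\delta/2$. By (3.4), the right-hand side is at most $(1-\delta)x^*\mathbf Dx$ for large $n$. Lemma 4.3 now bounds the inverse of the Schur complement. The term $o(1)$ in (4.3) is absorbed by a Neumann series, which proves (4.4).

**iv)** *Variance and bias.* Let $\mathcal G$ be the set of values of $G$ for which $\|\Theta_*+G-\Theta_0\|\le\rho/4$ and (4.4) hold. Let $\gamma$ be a cycle in $K^{2\varepsilon}\setminus K^\varepsilon$ winding once around $K^\varepsilon$. On $\mathcal G$,

$$P(\Theta_*+G)=\frac{-1}{2\pi i}\oint_\gamma p_\ell(w)\,\frac1d\operatorname{tr}\big(\Sigma_\ell(\Theta_*+G)-w\big)^{-1}dw.$$

By the resolvent identity and (3.6), this function is bounded and $C'd^{-1/2}$-Lipschitz on $\mathcal G$. Extend it to the whole space with bounds of the same order. By the Gaussian Poincaré inequality, the extension has variance at most $\frac{C'}{nd}$.

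Cauchy's estimates give $|P(\Theta_*+G)|\le(C'+C'\|G\|)^{\ell^2}$ everywhere. By (4.1), its fourth moment is at most $e^{C'\ell^2}$. Since $\mathcal G$ has overwhelming probability, the $L^2$ distance to the extension is smaller than every power of $n^{-1}$. As $\ell^4=o(n)$, Lemma 4.1 gives $\operatorname{Var}\hat P\le C'n^{-2}$.

By (3.5), $\Sigma_\ell(\Theta_*)=\Sigma+\mathcal O(2^{-\ell})$. The contour formula at $G=0$ then gives $|P(\Theta_*)-L_n(g)|\le C'e^{-\ell/C'}$. Failure of the pilot contributes $\mathcal O(e^{-d})$ to the squared risk, and small $n$ are covered by enlarging $C'$. ∎

**Remark 4.4 (The Gaussian case).** Omit the pilot and take $\xi=YY^\top$ and $\Sigma_\ell(\Theta)=\Theta$. Then (4.3) is exact with $\alpha=0$, and (4.2) holds with $1$ in place of $\theta_1+C\eta$. Applying Lemma 4.3 to $-RG_1$, padded with zeros, gives the rate $\frac1n$ whenever $t_H(g)>c$, for every $c$. For normal entries, the threshold in Theorem 2.4 is therefore exact.

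## 5 Proof of Theorem 2.4

The proof compares two priors on products of $B$ with many weak rank-one perturbations. The response of any estimator to one perturbation is nearly holomorphic in its shape, on a ball determined by $c$ and $J$. The response of $L_n(g)$ has a singularity in that ball. The discrepancy accumulates over the perturbations.

Write $\langle f\rangle=\int f\,dH$, $\|f\|_H^2=\langle|f|^2\rangle$ and $R_w(\lambda)=\frac\lambda{\lambda-w}$, so that $\|R_w\|_H^2=Q_H(w)$. Let $\mathcal N\supset I$ be an open rectangle, symmetric about the real axis, on which $g$ is holomorphic. Let $\gamma_0\subset\mathcal N$ be a contour around $I$. For small continuous $f$ on $\operatorname{supp}H$, define

$$D_f(w)=1+\langle fR_w\rangle,\qquad h(f)=\frac1{2\pi i}\oint_{\gamma_0}g(w)\frac{D_f'(w)}{D_f(w)}\,dw.$$

**Lemma 5.1 (A singular direction).** Suppose $t_*=t_H(g)<\infty$. There is a $z\notin I$ with $t_*Q_H(z)=1$ such that, for $f_*=-t_*\overline{R_z}$, the germ of $\zeta\mapsto h(\zeta f_*)$ at zero has radius of convergence at most one. Moreover $\|f_*\|_H^2=t_*$, and $z$ is a simple zero of $D_{f_*}$. If $g$ is a Stieltjes kernel, then $z$ is its pole.

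For $a,\tilde a\in\mathbb R^d$ of small norm, the density of $(\mathrm{Id}-a\tilde a^\top)^{-1}X$ relative to that of $X$ is

$$\mathcal L_{a,\tilde a}(x)=(1-a\cdot\tilde a)\exp\sum_i\big[\phi(x_i)-\phi(x_i-a_i\,\tilde a\cdot x)\big].$$

Put $\beta(x)=\frac{(1-x)^{-2}-1}x$, so that $(\mathrm{Id}-aa^\top)^{-2}=\mathrm{Id}+\beta(|a|^2)aa^\top$.

**Lemma 5.2 (Correlation of two likelihood ratios).** Suppose (A3) and (A4) hold. There are $r_0>0$ and functions $k,\Xi$, holomorphic near the zero $4\times4$ matrix and depending only on $\mu$, with the following properties. Suppose the vectors $y_i=(a_i,\tilde a_i,b_i,\tilde b_i)$ satisfy $|y_i|\le r_0d^{-1/2}$, and let $\mathcal C=\sum_iy_iy_i^\top$. Then

$$\mathbb E[\mathcal L_{a,\tilde a}(X)\mathcal L_{b,\tilde b}(X)]=k(\mathcal C)+\Xi(\mathcal C)\cdot\sum_iy_i^{\otimes4}+\mathcal O(d^{-3/2}).$$

The function $k$ is even in the off-diagonal $2\times2$ block of $\mathcal C$ and equals one when that block vanishes. If $\tilde a=a$ and $\tilde b=b$, then

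$$k(\mathcal C)=1+\Lambda(|a|^2,|b|^2)(a\cdot b)^2+\mathcal O\big((a\cdot b)^4\big),$$

where $\Lambda$ is holomorphic and $\Lambda(0,0)=1+J$. For normal $\mu$, one has $\Xi=0$ and $\Lambda(x,y)=\frac12\beta(x)\beta(y)$.

Fix $t_*<t'<t<\min(\theta c,t_0)$, where $t_0$ is specified in step (iv). For normal $\mu$ only $t<c$ is required.

**i)** *Two priors.* Let $\mathcal F$ be the real span of $1$, $\operatorname{Re}R_z$ and $\operatorname{Im}R_z$ on $\operatorname{supp}H$. In its complexification, let

$$\Omega=\{\|f\|_H^2<t\},\qquad\Omega'=\{\|f\|_H^2<t'\}.$$

Let $\mathcal U\subset\mathcal F\cap\Omega'$ be a closed ball of positive radius consisting of positive functions bounded by $r_1$. The constant $r_1$ is taken sufficiently small, independently of $n$ and $r$.

A real ball is not pluripolar. The two-constants theorem (Klimek, 1991) therefore gives a $\vartheta\in(0,1)$ such that

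$$\sup_{\Omega'}|F|\le\big(\sup_{\mathcal U}|F|\big)^\vartheta\big(\sup_\Omega|F|\big)^{1-\vartheta}\tag{5.1}$$

for all bounded holomorphic $F$ on $\Omega$. Put $\omega=\vartheta/2$. Let $\mathcal A_m\subset C(\mathcal U)$ consist of the sums $F+e$, where $F$ is holomorphic on $\Omega$ with $\sup_\Omega|F|\le m^\omega$, and $\sup_{\mathcal U}|e|<m^{\omega-1}$.

There are infinitely many $m\in\mathbb N$ with $h\notin\mathcal A_m$. Otherwise, the approximants $F_j$ belonging to $m=2^j$ would satisfy $\sup_{\Omega'}|F_{j+1}-F_j|\le C2^{-j\omega}$ by (5.1). Their limit would continue $h$ to $\Omega'$, contradicting Lemma 5.1.

For $g=g_z$, all large $m$ have this property. In that case $h(f)=-D_f'(z)/D_f(z)$. If $h=F+e\in\mathcal A_m$, apply (5.1) to $f\mapsto D_f(z)F(f)+D_f'(z)$ and evaluate at $f_*$. This gives $0<|D'_{f_*}(z)|\le Cm^{-\omega}$, which bounds $m$.

For a complex measure $\nu$ on $\mathcal U$, let $\|\nu\|_*$ be the supremum of $|\int F\,d\nu|$ over holomorphic $F$ bounded by one on $\Omega$. The set $\mathcal A_m$ is open, convex and balanced. If $h\notin\mathcal A_m$, the Hahn–Banach theorem gives a $\nu$ of total variation one with

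$$\Big|\int h\,d\nu\Big|\ge m^\omega\big(\|\nu\|_*+m^{-1}\big).$$

Divide $\nu$ by $m\|\nu\|_*+1$ and pass to its real or imaginary part. The latter does not increase $\|\nu\|_*$, because $\Omega$ is invariant under conjugation. The total mass is then at most $\frac1m$ in modulus; remove it by subtracting a point mass. For large $m$ the result can be written as $\nu=\pi_1-\pi_0$, with probability measures $\pi_0,\pi_1$ on $\mathcal U$, and

$$\|\nu\|_*\le\frac2m,\qquad\Big|\int h\,d\nu\Big|\ge\frac13m^{\omega-1}.\tag{5.2}$$

From now on, $n$ is any integer with $\lfloor n^{1/30}\rfloor=m$. In particular $m\le d^{1/20}$ when $n$ is large.

**ii)** *The perturbed matrices.* Let $T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ contain the $\frac id$-quantiles of $H$. Averages of Lipschitz functions over the $\lambda_i$ agree with their $H$-integrals up to $\mathcal O(\frac1d)$. Put

$$\chi(\tau)=\frac{1-(1+\tau)^{-1/2}}\tau,\qquad\text{so that}\qquad\chi(0)=\frac12,\quad\chi(\tau)\,\beta(\tau\chi(\tau))=1.\tag{5.3}$$

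To $f\in\mathcal U$ associate the random vector with coordinates

$$a_i=\pm\sqrt{\chi(\langle f\rangle)f(\lambda_i)/d},$$

where the signs are independent and fair.

Under the prior $\Pi_j$, for $0\le j\le m$, draw $f^{(1)},\dots,f^{(j)}$ from $\pi_1$ and $f^{(j+1)},\dots,f^{(m)}$ from $\pi_0$, independently. Let $A$ have the associated vectors $a^{(1)},\dots,a^{(m)}$ as columns, and set

$$B=T^{1/2}(\mathrm{Id}-AA^\top)^{-1}.$$

Let $\mathcal E$ be the event that $|a^{(j)}\cdot a^{(l)}|\le d^{-2/5}$ for all $j\ne l$. By Hoeffding's inequality it has overwhelming probability. On $\mathcal E$ one has $\|A\|^2\le r_1$, and $\Sigma-T$ has rank at most $m$. By (A2), $B\in\mathcal B_n(H,r)$ for large $n$. The same holds if one column of $A$ is deleted.

**iii)** *The change of the statistic.* Sylvester's determinant identity gives

$$\frac{\det(\Sigma-w)}{\det(T-w)}=\det\big(\mathrm{Id}_m+\beta(A^\top A)A^\top R_w(T)A\big).$$

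For $w\in\gamma_0$ and small $r_1$, the matrix added to $\mathrm{Id}_m$ has norm at most $\frac12$ on $\mathcal E$. The off-diagonal entries of $A^\top A$, of $A^\top R_w(T)A$ and of its $w$-derivative are $\mathcal O(d^{-1/2})$ in $L^2$.

By (5.3), the matrix inside the determinant and its derivative therefore differ from $\operatorname{diag}(D_{f^{(l)}}(w))$ and its derivative by $\mathcal O(md^{-1/2})$ in expected norm on $\mathcal E$. Integrating $g$ against the logarithmic derivative gives, under each $\Pi_j$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}g(\Sigma)\big]=\operatorname{tr}g(T)+\sum_{l=1}^m\mathbb Eh(f^{(l)})+\mathcal O(m^2d^{-1/2}).\tag{5.4}$$

**iv)** *Changing one column.* Fix $j$ and condition on the other columns, assuming that they satisfy the inequalities defining $\mathcal E$. Let $A_-$ and $B_-$ be the matrices formed without column $j$. For $a=a^{(j)}$,

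$$B=B_-(\mathrm{Id}-a\tilde a^\top)^{-1},\qquad\tilde a=a+A_-(\mathrm{Id}-A_-^\top A_-)^{-1}A_-^\top a.$$

Call $a$ *good* if $\mathcal E$ holds. This has overwhelming conditional probability, uniformly in $f$. With $X^{(i)}=B_-^{-1}Y^{(i)}$, define the signed likelihood ratio

$$\mathcal M=\int\mathbb E_{\text{signs}}\Big[\mathbf 1_{a\text{ good}}\prod_{i=1}^n\mathcal L_{a,\tilde a}(X^{(i)})\Big]\,d\nu(f).$$

The aim is to prove

$$\mathbb E_{B_-}\mathcal M^2\le C'm^{-2}.\tag{5.5}$$

Let $a,b$ be independent vectors associated with $f_1,f_2\in\mathcal U$. Put $\mathsf K=\mathbb E[\mathcal L_{a,\tilde a}(X)\mathcal L_{b,\tilde b}(X)]$ and $y=\sqrt n\,a\cdot b$. If both vectors are good, then $|A_-^\top a|,|A_-^\top b|\le\sqrt m\,d^{-2/5}$. Replacing $(\tilde a,\tilde b)$ by $(a,b)$ thus changes every coordinate and every entry of $\mathcal C$ by $\mathcal O(d^{-3/4})$.

The sums $n\sum a_i^3b_i$ and $n\sum a_ib_i^3$ are bounded, and they are $\mathcal O(d^{-1/2})$ in $L^2$. The other three quartic sums do not depend on the signs. For good $a,b$, Lemma 5.2 therefore gives

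$$n(\mathsf K-1)=\Lambda(|a|^2,|b|^2)y^2+\frac{\Xi_1\langle f_1^2\rangle+\Xi_2\langle f_1f_2\rangle+\Xi_3\langle f_2^2\rangle}{c_n}+\mathcal O_{L^2}(d^{-1/4}).$$

Here the $\Xi_l$ are functions of $(\tau_1,\tau_2)=(\langle f_1\rangle,\langle f_2\rangle)$ that are holomorphic near zero and depend only on $\mu$. The lemma also gives $n|\mathsf K-1|\le C'+Cy^2$ with $C=C(\mu)$.

The variable $y$ is sub-Gaussian with variance proxy at most $r_1^2/c_n$. For small $r_1$, any prescribed power of $e^{Cy^2}$ therefore has bounded expectation. This justifies the following three replacements:

- replace $\mathsf K^n$ by $e^{n(\mathsf K-1)}$, using $|e^x-(1+\frac xn)^n|\le x^2e^{|x|}/n$;
- drop the remainder and the indicators, using the Cauchy–Schwarz inequality;
- replace $y$ by a normal variable of variance $\chi(\tau_1)\chi(\tau_2)\langle f_1f_2\rangle/c_n$, using Lindeberg's method.

Uniformly on $\mathcal U^2$, one obtains $\mathbb E[\mathbf 1_{a,b\text{ good}}\mathsf K^n]=\mathcal K_n(f_1,f_2)+\mathcal O(d^{-1/4})$, where

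$$\mathcal K_n=\Big(1-\frac{\tilde\Lambda\langle f_1f_2\rangle}{c_n}\Big)^{-1/2}\exp\frac{\Xi_1\langle f_1^2\rangle+\Xi_2\langle f_1f_2\rangle+\Xi_3\langle f_2^2\rangle}{c_n},$$

$$\tilde\Lambda=2\chi(\tau_1)\chi(\tau_2)\,\Lambda\big(\tau_1\chi(\tau_1),\tau_2\chi(\tau_2)\big).$$

At the origin, $\tilde\Lambda=\frac{1+J}2<\frac1\theta$. Choose $t_0$ so that, for $|\tau_1|,|\tau_2|\le\sqrt{t_0}$, all these coefficients are holomorphic and $|\tilde\Lambda|\le\frac1\theta$. For normal $\mu$, (5.3) gives $\tilde\Lambda=1$ and $\Xi_l=0$, so no such restriction is needed.

On $\Omega^2$ one has $|\tau_l|\le\sqrt t$ and $|\langle f_1f_2\rangle|\le t$. Hence $\mathcal K_n$ is holomorphic and uniformly bounded on $\Omega^2$ for large $n$. Applying (5.2) in each variable gives

$$\mathbb E_{B_-}\mathcal M^2=\iint\mathcal K_n\,d\nu\,d\nu+\mathcal O(d^{-1/4})\le C'm^{-2},$$

which is (5.5).

**v)** *Telescoping.* Let $\hat L$ be any estimator bounded by $\max_I|g|$, and let $\mathsf R/d$ be its maximal root mean squared error on $\mathcal B_n(H,r)$. Put

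$$e_j=\mathbb E_{\Pi_j}\big[\mathbf 1_{\mathcal E}\,\mathbb E_B[d\hat L]\big].$$

By (5.2) and (5.4),

$$|e_m-e_0|\ge\frac13m^\omega-2\mathsf R-o(1).$$

The difference $e_j-e_{j-1}$ is an average of $\mathbb E_{B_-}[d\hat L\,\mathcal M]$ over the other columns. Since $\nu$ has total mass zero, $\mathbb E_{B_-}\mathcal M$ is smaller than every power of $n^{-1}$. Center $d\hat L$ at $\operatorname{tr}g(B_-B_-^\top)$ and apply the Cauchy–Schwarz inequality with (5.5). This gives

$$|e_j-e_{j-1}|\le C'\frac{\mathsf R}m+\mathcal O(n^{-1}).$$

Summing over $j$ yields $\mathsf R\ge m^\omega/C'$ for large $m$. The theorem follows with $\kappa=\omega/31$. ∎

## Appendix A: Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 4.1

Substituting $\xi=\Theta_*+\bar\xi$ in (3.7) gives the Hoeffding decomposition

$$\hat P=\sum_k\frac1{k!\,(n')_k}\sum_{i_1,\dots,i_k\text{ distinct}}\nabla^kP(\Theta_*)[\bar\xi^{(i_1)},\dots,\bar\xi^{(i_k)}].$$

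Terms with different index sets are orthogonal. With $\tau_k=\mathbb E|\nabla^kP(\Theta_*)[\bar\xi^{(1)},\dots,\bar\xi^{(k)}]|^2$, it follows that

$$\operatorname{Var}\hat P=\sum_{k\ge1}\frac{\tau_k}{k!\,(n')_k}.$$

The number $\tau_k$ depends on the law of $\bar\xi$ only through its covariance. Wick's formula for circular Gaussian vectors gives $\operatorname{Var}P(\Theta_*+G)=\sum_{k\ge1}\frac{\tau_k}{k!\,(n')^k}$, which is the Bargmann–Fock norm identity. Termwise comparison finishes the proof. ∎

### A.2 Proof of Lemma 4.2

Every polynomial $\mathsf p$ in $X$ of degree at most $2q$ satisfies

$$\operatorname{Var}\mathsf p(X)\le C\sum_{k\ge1}\|\mathbb E\nabla^k\mathsf p(X)\|_F^2.\tag{A.1}$$

This is an elementary second-moment version of a bound of Adamczak and Wolff (2015). To prove it, define Appell polynomials by $\mathsf A_{i,0}=1$, $\mathsf A_{i,k}'=k\mathsf A_{i,k-1}$ and $\mathbb E\mathsf A_{i,k}(X_i)=0$ for $k\ge1$. Then

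$$\mathsf p(X)=\sum_{\mathbf k}\frac{\mathbb E\partial^{\mathbf k}\mathsf p(X)}{\mathbf k!}\prod_i\mathsf A_{i,k_i}(X_i).$$

Multi-indices with different supports give orthogonal terms, and each support carries boundedly many multi-indices. This proves (A.1).

a) For $\mathsf p=x^\top f(Z)$, the chain rule gives

$$\mathbb E\nabla^k\mathsf p=(M^\top)^{\otimes k}\sum_ix_i\,\mathbb Ef^{(k)}(Z_i)\,e_i^{\otimes k},$$

whose norm is at most $C|x|$. For the second claim use $\|(M^\top)^{\otimes k}-\mathrm{Id}\|\le C\|M-\mathrm{Id}\|$ and $|\mathbb Ef^{(k)}(Z_i)-\mathbb Ef^{(k)}(X_i)|\le C\|M-\mathrm{Id}\|$. The latter follows from the Marcinkiewicz–Zygmund inequality.

b) It suffices to consider $\sum_{i,l}D_{il}f_i(Z_i)\tilde f_l(Z_l)$, where $f(Z)$ and $\tilde f(Z)$ are each one of the two halves of $\mathbf w$. Apart from the factor $(M^\top)^{\otimes k}$ and permutations of the tensor factors, its expected $k$-th derivative is a sum of $2^k$ tensors

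$$\sum_{i,l}D_{il}\,\mathbb E\big[f_i^{(j)}(Z_i)\tilde f_l^{(k-j)}(Z_l)\big]\,e_i^{\otimes j}\otimes e_l^{\otimes(k-j)}.$$

For $0<j<k$ the basis tensors are orthonormal, so the norm is at most $C\|D\|_F$. For $j=k$ the squared norm is at most $C\,\mathbb E|D\tilde f(Z)|^2$. This is at most $C\|D\|_F^2$, by (a) and the bound on the mean. The case $j=0$ is symmetric. ∎

### A.3 Proof of Lemma 4.3

The following is Theorem 2.1 in the arXiv version of Bandeira, Boedihardjo and van Handel (2023), combined with their inequality $\sigma_*\le v$.

> Let $\mathbf Y=A_0+\sum g_jA_j$ have Hermitian coefficients of size $D$ and independent standard normal $g_j$. Let $\mathbf Y_{\rm free}=A_0\otimes1+\sum A_j\otimes s_j$, with a free semicircular family $(s_j)$. Put $\sigma^2=\|\sum_{j\ge1}A_j^2\|$ and $\mathsf v^2=\|\operatorname{Cov}\mathbf Y\|$. With probability at least $1-e^{-x^2}$, every eigenvalue of $\mathbf Y$ lies within $C(\sqrt{\mathsf v\sigma}(\log D)^{3/4}+\mathsf vx)$ of the spectrum of $\mathbf Y_{\rm free}$.

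Apply this to the Hermitian dilation of $\mathrm{Id}-\mathbf G$ with $x=d^{1/4}$. Since $\mathsf v=\mathcal O(d^{-1/2})$ and $\sigma=\mathcal O(1)$, it remains to bound the inverse of $1-\mathbf G_{\rm free}$. The argument is of the kind used for strong Haagerup inequalities (Kemp and Speicher, 2007).

Write $\mathbf G=\sum\zeta_jA_j$ with independent standard complex normal $\zeta_j$. Let $\mathcal S(D)=\sum A_jDA_j^*$ and $\mathcal S^*(D)=\sum A_j^*DA_j$. The hypothesis gives $\|\mathcal S^k(\mathrm{Id})\|\le C_1^2(1-\delta)^k$. The covariance bound gives $\mathcal S^*(D)\le\frac{C_1}d\operatorname{tr}(D)\,\mathrm{Id}$ for $D\ge0$. As $\operatorname{tr}\mathcal S^{*k}(\mathrm{Id})=\operatorname{tr}\mathcal S^k(\mathrm{Id})$, it follows that

$$\|\mathcal S^{*(k+1)}(\mathrm{Id})\|\le2C_1^3(1-\delta)^k.$$

On the full Fock space, $\mathbf G_{\rm free}=L_++L_-$ with $L_+=\sum A_j\otimes l_j$ and $L_-=\sum A_j\otimes\tilde l_j^*$. Here $l_j,\tilde l_j$ are the creation operators of an orthonormal family. Then $L_-L_+=0$, so

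$$1-\mathbf G_{\rm free}=(1-L_-)(1-L_+).$$

Finally, $\|L_+^k\|^2=\|\mathcal S^{*k}(\mathrm{Id})\|$ and $\|L_-^k\|^2=\|\mathcal S^k(\mathrm{Id})\|$. Both factors are therefore inverted by Neumann series with uniform bounds. ∎

### A.4 Proof of Lemma 3.1

**i)** *Medians of means.* Consider a random $j$-linear form on $\mathbb R^d$ whose values at unit vectors have bounded variance. From $n_1$ copies, its mean can be estimated uniformly over unit vectors with error $C\sqrt{d/n_1}$ and failure probability $e^{-d}$.

To see this, split the copies into $C_jd$ blocks. For each $j$-tuple from a $\frac1{2j}$-net of the sphere, take the median of the block means. Chebyshev's and Hoeffding's inequalities and a union bound control all medians. A tensor fitting them best in the maximum norm has the required accuracy.

**ii)** *Finding the rows.* Estimate $\mathbb EY^{\otimes j}$ for $j\le2q$ from the first subsample. Choose the first rational matrix $A_0$, in a fixed enumeration, with the following properties:

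- $\|A_0\|<2(\min I)^{-1/2}$;
- the estimated covariance matrix of $A_0Y$ is at spectral distance less than $2\eta^2$ from $\mathrm{Id}$;
- the first $2q$ estimated moments of each coordinate of $A_0Y$ differ from those of $\mu$ by less than $2\eta^2$.

These conditions are open, and $B^{-1}$ satisfies them when $n_1/d$ is large. For $M_0=A_0B$, the corresponding population errors are at most $3\eta^2$.

By (3.3), some $\kappa_j(\mu)$ with $3\le j\le q+1$ is non-zero. Additivity of cumulants gives, for each $i$,

$$|\kappa_j(\mu)|-C\eta^2\le\Big|\sum_l\kappa_j(X_l)(M_0)_{il}^j\Big|\le\big(|\kappa_j(\mu)|+C\eta^2\big)\max_l|(M_0)_{il}|^{j-2}.$$

So every row has an entry of modulus at least $1-C\eta^2$. These entries lie in different columns, because $\|M_0\|^2\le1+3\eta^2$. After a signed permutation they are positive and on the diagonal.

The off-diagonal part of every row and column then has Euclidean norm $\mathcal O(\eta)$. Hence $(M_0X)_i-X_i=\mathcal O(\eta)$ in $L^{4q}$, which proves the assertion about the moments.

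**iii)** *The spectral norm.* For $j\ge2$, the row and column sums give $M_0^{\circ j}=\mathrm{Id}+\mathcal O(\eta)$. With $Z_0=M_0X$, identities (3.2) and (3.3) therefore yield

$$\mathbb E[Z_0v(Z_0)^\top]=M_0+\mathcal O(\eta).$$

The left-hand side is the mean of $\frac12(Z_0-Z_0')(v(Z_0)-v(Z_0'))^\top$, where $Z_0'$ is an independent copy. By Lemma 4.2, centered linear forms in $Z_0$ and $v(Z_0)$ with unit coefficient vectors have bounded fourth moments. Step (i), applied to pairs from the second subsample, thus gives $\hat M=M_0+\mathcal O(\eta)$. Set $A=\hat M^{-1}A_0$.

Finally, obtain $b$ from the third subsample by step (i) with $j=1$ and Lemma 4.2(a). ∎

### A.5 Proof of Lemma 5.1

By the definition of $t_*$, the function $g$ is holomorphic on $\mathcal D=\mathcal N\cup\{t_*Q_H>1\}$. Off $I$, the level set $\{t_*Q_H=1\}$ is a smooth curve. If $g$ continued from $\{t_*Q_H>1\}$ across each point of this curve, compactness would give a continuation to a neighborhood of $K_{H,t_*}$. That neighborhood contains $K_{H,t}$ for some $t>t_*$, which is impossible. Hence there is a point $z\notin\mathcal N$ of the curve across which $g$ does not continue.

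Put $u(w)=t_*\langle R_w\overline{R_z}\rangle$, so that $D_{\zeta f_*}=1-\zeta u$. Then

$$u(z)=1,\qquad u'(z)=t_*\partial_wQ_H(z)\ne0,\qquad|u(w)|^2\le t_*Q_H(w).$$

If $u(w)=1$ and $w\notin\mathcal D$, then $\|R_w-R_z\|_H^2=Q_H(w)-Q_H(z)\le0$, so $w=z$. Thus $z$ is a simple zero of $D_{f_*}$, and all other zeros lie in $\mathcal D$.

For $0<|\zeta|<1$, the zeros of $D_{\zeta f_*}$ lie in $K_{H,|\zeta|^2t_*}\subset\mathcal D$. The germ therefore continues to the unit disc, by integration over a cycle in $\mathcal D$ that surrounds $I$ and these zeros.

Choose a contour in $\mathcal N$ around $I$ that avoids the zeros of $D_{f_*}$. Only finitely many zeros lie outside it. Surround those different from $z$ by small circles in $\mathcal D$. For $\zeta$ near $1$ with $|\zeta|<1$, the residue theorem gives

$$h(\zeta f_*)=g\big(u^{-1}(1/\zeta)\big)+h_1(\zeta).$$

Here $u^{-1}$ is the local inverse with $u^{-1}(1)=z$, and $h_1$ is the integral over the fixed contours, which is holomorphic near $1$. A radius of convergence greater than one would therefore continue $g$ across $z$. ∎

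### A.6 Proof of Lemma 5.2

**i)** *Expansion of the likelihood.* Integration by parts gives $\mathbb E\phi''=\mathbb E(\phi')^2=J$ and $\mathbb E[X_1\phi'(X_1)]=1$. Put

$$U=(s,t,\tilde s,\tilde t)=\sum_iU_i,\qquad U_i=\big(\tilde a_iX_i,\ a_i\phi'(X_i),\ \tilde b_iX_i,\ b_i\phi'(X_i)\big).$$

The $U_i$ are independent and symmetric, with sub-Gaussian norm at most $Cr_0d^{-1/2}$. Write $\mathcal L_{a,\tilde a}=\Phi_ae^{\epsilon_a}$, where

$$\Phi_a=(1-a\cdot\tilde a)\exp\big(st-\tfrac12J|a|^2s^2\big).$$

Taylor's theorem gives $|\epsilon_a|\le Cr_0^2s^2$. With $\psi=\phi''-J$, it also gives, in every $L^p$,

$$\epsilon_a=-\frac{s^2}2\sum_ia_i^2\psi(X_i)+\frac{s^3}6\sum_ia_i^3\phi'''(X_i)-\frac{s^4}{24}\mathbb E\phi^{(4)}\sum_ia_i^4+\mathcal O(d^{-3/2}).$$

The three terms have orders $d^{-1/2}$, $d^{-1}$ and $d^{-1}$.

Define $\Phi_b$ and $\epsilon_b$ in the same way, and put $\Phi=\Phi_a\Phi_b$ and $\epsilon=\epsilon_a+\epsilon_b$. For small $r_0$, the expectation of $e^{20|U|^2}$ is bounded. This remains true if some $U_i$ are shrunk or replaced by Gaussian vectors with the same covariance. It controls all Taylor remainders below, and it gives

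$$\mathbb E[\mathcal L_{a,\tilde a}\mathcal L_{b,\tilde b}]=\mathbb E\big[\Phi(U)(1+\epsilon+\tfrac12\epsilon^2)\big]+\mathcal O(d^{-3/2}).$$

In $\epsilon^2$, only the terms containing $\psi$ twice need to be kept.

**ii)** *Gaussian replacement.* Let $U^G$ be centered Gaussian with the covariance of $U$. Let $\tilde\Phi$ stand for $\Phi$ times a polynomial of bounded degree with bounded coefficients. By symmetry, Lindeberg's method changes expectations of $\tilde\Phi$ and its derivatives by $\mathcal O(d^{-1})$, and so does the omission of one summand. Up to $\mathcal O(d^{-3/2})$, the terms of the last display are as follows.

- Replacing the $U_i$ one at a time and keeping the fourth-order terms turns $\mathbb E\Phi(U)$ into $\mathbb E\Phi(U^G)+\frac1{24}\sum_i\kappa_4(U_i)\cdot\mathbb E\nabla^4\Phi(U^G)$.
- In $\sum_ia_i^2\,\mathbb E[\tilde\Phi(U)\psi(X_i)]$, expand in $U_i$. Orders zero and one vanish, because $\psi$ is centered and even. What remains is $\frac12\sum_ia_i^2\,\mathbb E[\psi(X_i)U_i^{\otimes2}]\cdot\mathbb E\nabla^2\tilde\Phi(U^G)$.
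- Since $\phi'''$ is odd, $\sum_ia_i^3\,\mathbb E[\tilde\Phi(U)\phi'''(X_i)]$ becomes $\sum_ia_i^3\,\mathbb E[\phi'''(X_i)U_i]\cdot\mathbb E\nabla\tilde\Phi(U^G)$.
- In the term containing $\sum_ia_i^4$, the vector $U$ may be replaced by $U^G$.
- In $\sum_{i,l}a_i^2b_l^2\,\mathbb E[\tilde\Phi(U)\psi(X_i)\psi(X_l)]$, the diagonal gives $\mathbb E\psi^2\,\mathbb E\tilde\Phi(U^G)\sum_ia_i^2b_i^2$. For $i\ne l$, a non-zero Taylor term needs degree at least two in each of $U_i$ and $U_l$, so these pairs contribute $\mathcal O(d^{-2})$.

The terms with other choices of $a$ and $b$ are treated identically. Every correction is linear in $\sum_iy_i^{\otimes4}$. Its coefficients, and $k(\mathcal C)=\mathbb E\Phi(U^G)$, are Gaussian expectations of a polynomial times the exponential of a quadratic form. They are therefore holomorphic in $\mathcal C$ near zero.

**iii)** *The leading term.* Conditioning on $s$ shows that $\mathbb E\Phi_a(U^G)=1$, and likewise $\mathbb E\Phi_b(U^G)=1$. Hence $k=1$ when the two pairs are independent. Changing the signs of $(\tilde s,\tilde t)$ shows that $k$ is even in the off-diagonal block. For $\tilde a=a$ and $\tilde b=b$, under the Gaussian law,

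$$k-1=\operatorname{Cov}(st,\tilde s\tilde t)+\mathcal O(\|\mathcal C\|^3)=(1+J)(a\cdot b)^2+\mathcal O(\|\mathcal C\|^3).$$

This gives $\Lambda(0,0)=1+J$. For normal $\mu$ all corrections in (ii) vanish, and a Gaussian integral gives $k=\big(1-\beta(|a|^2)\beta(|b|^2)(a\cdot b)^2\big)^{-1/2}$. ∎
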